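# A Short Proof of the Regret Bound for Long- and Short-Term Portfolio Selection with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uziel and El-Yaniv (2020) bounded the regret of LSPE, a portfolio strategy that combines long- and short-term experts under transaction costs. Their proof imports the regret theorem for the Shrinking Dartboard algorithm and a bound from universal coding. We give a self-contained proof that needs neither import, with the same leading constants and without the additive term $(k+1)\log l$. The learner is compared with the expert it is about to follow, so that a single rare event accounts for both its lag in learning and its extra commissions. As in the original proof, the wealth of LSPE is the prior-weighted sum of the wealths of its transition paths. We show by example that the bound fails for the pooled portfolio of the original pseudocode.

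## 1 Introduction

An investor who pays commissions can save money by trading only once every $d$ days, but then cannot react to events in between. The Long- and Short-term Portfolio Ensemble (LSPE) of Uziel and El-Yaniv (2020) addresses this tradeoff. It follows one of $l$ long-term experts and allows interruptions by a short-term expert. Their main theorem states that, over $T$ days and against any schedule of $k$ interruptions, the expected regret is at most

$$
\frac{3k+1}{2}\ln T+(k+1)\log l+4\sqrt{\frac{(k+1)T\log l}{d}}+O(k). \tag{1}
$$

The main difficulty is to learn the best long-term expert while paying for every change of expert. The original proof delegates this task to a theorem of Geulen et al. (2010), which bounds the cost of learning and the cost of changing separately.

In this paper we bound both costs at once. If the learner keeps its expert at the end of a block of $d$ days, then its return on that block, commission included, equals the return of its *next* expert. The next expert is chosen with knowledge of the block, and Jensen's inequality alone shows that it performs well. The resulting proof uses no outside result beyond the inequalities of Jensen and Cauchy–Schwarz.

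## 2 Online Portfolio Selection

We work in the model of Cover (1991), with $n$ stocks and days $t=0,\dots,T-1$. The market vector $\mathbf X_t\in(0,\infty)^n$ lists the price relatives of day $t$. A portfolio $\mathbf b_t$ is a probability vector over the stocks. Holding it through day $t$ multiplies wealth by $\langle\mathbf b_t,\mathbf X_t\rangle$ and leaves the proportions $\hat{\mathbf b}_t$, whose coordinates are $b_{t,i}X_{t,i}/\langle\mathbf b_t,\mathbf X_t\rangle$.

### 2.1 Introducing Transaction Costs

At commission rate $\gamma\in(0,1)$, a portfolio sequence $\mathbf B$ earns

$$
R^\gamma(\mathbf B)=\prod_{t=0}^{T-1}\langle\mathbf b_t,\mathbf X_t\rangle\Big(1-\frac\gamma2\|\mathbf b_{t+1}-\hat{\mathbf b}_t\|_1\Big), \tag{2}
$$

with no trade after the last day. The *log-return* over a set of days is the logarithm of the product of their factors in (2). Note that the factor of day $t$ includes the commission for moving to $\mathbf b_{t+1}$.

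## 3 Related Work and Contributions

The only proof of (1) that we know is the original one, which rests on two imported results.

The first is the guarantee of Geulen et al. (2010) for the Shrinking Dartboard (SD) algorithm. Its proof has three steps: identify the law of the selected expert, apply the weighted-majority regret bound (Littlestone and Warmuth, 1994), and bound the expected number of changes of expert. The third step can be shortened by bounding each resampling probability by the learning rate. The weighted-majority bound, with its second-order estimate, is still needed after that shortcut.

The second is a bound on the prior over transition paths (Krichevsky and Trofimov, 1981; Willems, 1996). Such priors were also used for tracking by Kozat and Singer (2008) and György et al. (2012).

Our proof keeps the original outline, treating first one path and then the mixture. It also keeps Geulen et al.'s computation of the law of the selected expert. Our contribution is to remove the weighted-majority bound, and with it every second-order estimate: the bound on the resampling probability, which commissions require anyway, does that work too. For the prior, the classical Wallis-type telescoping product suffices.

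Comparing an algorithm with its next decision is the "be the leader" idea of Kalai and Vempala (2005). Devroye et al. (2015) and Altschuler and Talwar (2018) use it to bound the regret of perturbed-leader algorithms through their number of switches. One-step lookahead for multiplicative weights is also familiar from metrical task systems (Blum and Burch, 2000; Buchbinder et al., 2012). We apply this known idea to SD and the wealth (2). Finally, the distinction between separate accounts and a pooled fund, which matters in Section 5, is drawn for another ensemble by Xie et al. (2026).

## 4 Long- and Short-Term Predictions

**The framework.** Divide the days into *blocks* starting at $0,d,2d,\dots$. On the first day of a block, each of the $l$ long-term experts proposes a portfolio, to be held without trading until the block ends. On every other day, the short-term expert proposes a portfolio. The market and the proposals are arbitrary, but do not depend on the learner's random choices.

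A *transition path* $\mathbf S=(t_1<\dots<t_k)$ lists the days on which the short-term proposal is adopted. None of these days starts a block. Let $\mathcal S_{k,T}$ be the set of paths with $k$ transitions. With $t_0=0$ and $t_{k+1}=T$, a path defines the *investing periods* $[t_i,t_{i+1})$ for $0\le i\le k$.

The benchmark $\hat R^\gamma(\mathbf S)$ is the product, over these periods, of the wealth factor of the best long-term expert for that period. For a learner with final wealth $W$, the expected regret is

$$
\mathbf{Regret}(\mathcal S_{k,T})=\max_{\mathbf S\in\mathcal S_{k,T}}\ln\hat R^\gamma(\mathbf S)-\mathbb E\ln W .
$$

**The algorithm.** LSPE gives each path $\mathbf S$ an *account* with initial capital $\mathbb P(\mathbf S)$. This account plays the following portfolio sequence $\mathbf B_{\mathbf S}$. On the days in $\mathbf S$ it adopts the short-term proposal. On the first day of each block it adopts the long-term proposal selected by SD. On other days it does not trade. The wealth of LSPE is

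$$
W=\sum_{\mathbf S}\mathbb P(\mathbf S)\,R^\gamma(\mathbf B_{\mathbf S}). \tag{3}
$$

This is the quantity analyzed by Uziel and El-Yaniv; Section 5 discusses its relation to their pseudocode.

We adopt their normalization in the following form.

**(N)** Over any $d$ or fewer consecutive days, the log-return of every long-term expert and every account lies in $[-1,1]$.

SD is restarted in each investing period. Number the blocks that start in the period $j=1,2,\dots$. Let $g_j(a)$ be the log-return of expert $a$ on block $j$, which is known once that expert announces its next proposal. Let $I_j$ be the expert followed on block $j$.

> **SD with learning rate $\eta$**
>
> Draw $I_1$ from the uniform distribution $p_1$. At the start of block $j+1$:
>
> 1. Set $\beta_j(a)=(1-\eta)^{(1-g_j(a))/2}$, which lies in $[1-\eta,1]$.
> 2. Set $p_{j+1}(a)=p_j(a)\beta_j(a)/Z_j$, where $Z_j=\sum_a p_j(a)\beta_j(a)$.
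> 3. With probability $\beta_j(I_j)$, keep $I_{j+1}=I_j$. Otherwise draw $I_{j+1}$ from $p_{j+1}$.

Equation (7) of Uziel and El-Yaniv presupposes a rate tuned to the length of the period, which each account knows. Accordingly, period $i$ uses

$$
\eta_i=\min\Big\{\tfrac12,\sqrt{(\ln l)/\tau_i}\Big\},\qquad \tau_i=(t_{i+1}-t_i)/d .
$$

Theorem 2 below treats a single common rate.

To define the prior, encode a path as a binary string over the days on which a transition is allowed, with ones marking the transitions. The Krichevsky–Trofimov (KT) weight of a string with $r$ ones and $s$ zeros is

$$
\mathbb P_{KT}(r,s)=\prod_{j=1}^{s}\Big(1-\frac1{2j}\Big)\prod_{j=1}^{r}\frac{j-1/2}{s+j}. \tag{4}
$$

The original paper uses two priors. Its description of LSPE takes the KT weight of the whole string. Its implementation cuts the string after every one and multiplies the KT weights of the pieces. We allow either.

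**Theoretical guarantee.**

**Theorem 1.** *For every market sequence satisfying (N) and all $k,T$, LSPE satisfies*

$$
\mathbf{Regret}(\mathcal S_{k,T})\le\frac{3k+1}{2}\ln T+4\sqrt{\frac{(k+1)T\ln l}{d}}+5k+3 .
$$

This implies (1). At $k=0$ the term $O(k)$ in (1) is read as a constant, as it must be already in the original estimate of the prior.

*Proof.* Fix $\mathbf S\in\mathcal S_{k,T}$. We first compare its account with the benchmark, and then compare LSPE with that account.

**Regret bound for a fixed path.** Call a block *regular* if it and the following block start in the same investing period. Consider period $i$, with rate $\eta=\eta_i$, best expert $a$, and regular blocks $1,\dots,m$. Then $m\le\tau_i$. Let $G_j$ be the account's log-return on block $j$. If $l=1$, then $G_j=g_j(a)$ on every regular block, so assume for now that $l\ge2$.

Each $I_j$ has law $p_j$. Indeed, by induction, for every expert $c$,

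$$
\Pr(I_{j+1}=c)=p_j(c)\beta_j(c)+(1-Z_j)\,p_{j+1}(c)=p_{j+1}(c).
$$

With probability at least $1-\eta$, the account keeps its expert after a regular block $j$. It then holds the same portfolio and makes the same closing trade as expert $I_{j+1}$, so $G_j=g_j(I_{j+1})$. In any case these two numbers differ by at most $2$. Hence

$$
\mathbb E\big[g_j(I_{j+1})-G_j\big]\le2\eta . \tag{5}
$$

Put $\lambda=-\frac12\ln(1-\eta)\ge\eta/2$, so that $\beta_j(c)=e^{\lambda(g_j(c)-1)}$. Jensen's inequality gives

$$
\lambda\,\mathbb E\big[g_j(a)-g_j(I_{j+1})\big]
\le\ln\sum_c p_{j+1}(c)\frac{\beta_j(a)}{\beta_j(c)}
=\ln\frac{\beta_j(a)}{Z_j}
=\ln\frac{p_{j+1}(a)}{p_j(a)} . \tag{6}
$$

Summed over $j$, the right side telescopes to at most $\ln l$. Together with (5), this yields

$$
\sum_{j=1}^m\big(g_j(a)-\mathbb E\,G_j\big)\le2\eta\tau_i+\frac{2\ln l}{\eta}. \tag{7}
$$

If $\eta=\sqrt{(\ln l)/\tau_i}$, the right side equals $4\sqrt{\tau_i\ln l}$. Otherwise $\tau_i<4\ln l$, and by (N) the left side is at most $2\tau_i\le4\sqrt{\tau_i\ln l}$. The same bound holds trivially when $l=1$.

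At most $k+1$ blocks are not regular, and the $k$ transitions cut them into at most $2k+1$ pieces. By (N), on these blocks the account's log-return is at least $-(k+1)$ and the benchmark's is at most $2k+1$. Since $\sum_i\tau_i=T/d$, summing over the periods and applying Cauchy–Schwarz gives

$$
\ln\hat R^\gamma(\mathbf S)-\mathbb E\ln R^\gamma(\mathbf B_{\mathbf S})\le4\sqrt{\frac{(k+1)T\ln l}{d}}+3k+2 . \tag{8}
$$

**Regret bound for the aggregate.** By (3), $\ln W\ge\ln\mathbb P(\mathbf S)+\ln R^\gamma(\mathbf B_{\mathbf S})$ for every outcome of the random choices. It remains to bound the prior.

Let $r+s\le T$ in (4). Since $(1-\frac1{2j})^2\ge\frac{j-1}{j}$, the square of the first product is at least $\frac14\prod_{j=2}^T\frac{j-1}{j}=\frac1{4T}$. Each factor of the second product is at least $\frac1{2T}$. Under either prior, $\mathbb P(\mathbf S)$ is a product of at most $k+1$ KT weights with $k$ ones in total. Therefore

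$$
-\ln\mathbb P(\mathbf S)\le(k+1)\ln(2\sqrt T)+k\ln(2T)\le\frac{3k+1}{2}\ln T+2k+1 . \tag{9}
$$

Adding (8) and (9) proves the theorem. $\square$

The proof uses only (N) on blocks that contain a transition. It therefore applies unchanged if consecutive benchmark periods share an endpoint, as in the original notation. It also applies if the benchmark follows the short-term proposal from each transition until its next scheduled trade.

**Choosing $\eta$.** The linear-time implementation of Uziel and El-Yaniv merges accounts that have the same last transition. These accounts must share their random choices and their learning rate. Shared randomness does not affect our proof, which considers one account at a time. For a shared rate we obtain the following.

**Theorem 2.** *Assume (N), and let all accounts use the same rate $\eta\in(0,1)$. Then, for all $k,T$,*

$$
\mathbf{Regret}(\mathcal S_{k,T})\le\frac{3k+1}{2}\ln T+\frac{2(k+1)\ln l}{\eta}+\frac{2\eta T}{d}+5k+3 .
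$$

*For $l\ge2$, the rate $\eta=\min\{\frac12,\sqrt{(k+1)d\ln l/T}\}$ gives the bound of Theorem 1. For $l=1$, every rate does.*

*Proof.* Inequality (7) holds for every $\eta\in(0,1)$. Sum it over the periods and finish as before. For the second claim, substitute the stated rate. If the cap $\frac12$ is active, use instead that the regular blocks contribute at most $2T/d\le4\sqrt{(k+1)T\ln l/d}$. If $l=1$, they contribute nothing. $\square$

## 5 Pooling the Accounts

Algorithm 1 of Uziel and El-Yaniv is written in terms of one pooled portfolio $\mathbf b_t=\sum_{\mathbf S}w^t_{\mathbf S}\mathbf b^t_{\mathbf S}$, which is charged its own commissions. The weight $w^t_{\mathbf S}$ is proportional to $\mathbb P(\mathbf S)$ times a wealth factor determined by the path before day $t$. Their proof identifies the wealth of this portfolio with (3). The two quantities can differ, and **bound (1) is false for the pooled portfolio**. This is why we state the theorem for (3).

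Take $l=1$, $d=2$ and $T=2N+1$, with two stocks whose price relatives are $(x,\rho x)$ every day, where $0<\rho\le1$. The long-term expert always proposes $(1,0)$, and the short-term expert always proposes $(0,1)$.

The pooled portfolio is $(1,0)$ on even days and $(1-q_j,q_j)$ on the $j$th odd day. Here $q_j$ is a weighted average of the prior probabilities of a transition on that day, conditional on the earlier transitions. Under either prior each of these is at least $1/(2j)$, so $q_j\ge1/(2j)$.

Relative to the long-term expert, the $j$th round trip multiplies the pooled wealth by

$$
(1-\gamma q_j)\big(1-q_j+(1-\gamma)\rho q_j\big)\le e^{-\kappa q_j},
\qquad \kappa=1+\gamma-(1-\gamma)\rho>0 .
$$

The regret for $k=0$ is therefore at least

$$
\kappa\sum_{j=1}^N\frac1{2j}\ge\frac\kappa2\ln\frac T2 ,
$$

whereas (1) allows only $\frac12\ln T+O(1)$.

For $\gamma=0.6$, $\rho=1$ and $x=1.6$, we have $\kappa=1.2$. Every daily factor of an account is then $1.6$ or $0.64$, so (N) holds and (1) fails. If (N) is not imposed, the choice $\rho=\gamma$ gives $\kappa=1+\gamma^2>1$ at every commission rate. In all these examples the separate accounts (3) have regret at most $\ln(2\sqrt T)$ for $k=0$, by (9).

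## 6 Conclusions

The regret bound for LSPE follows from two one-line estimates for each block, (5) and (6), and a telescoping product for the prior. Comparing the learner with its next expert lets one resampling event pay for both learning and trading. The argument does not use the $\ell_1$ form of the commission, so it applies under (N) whenever the fraction of wealth paid depends only on the portfolios before and after a trade.
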